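# One Source of Gaussian Noise Suffices to Confine Analog Neural Nets to Definite Languages

Claude

*Autonomous unpublished manuscript*

Maass and Sontag proved that recurrent analog neural nets recognize exactly the definite languages when the noise on their $n$ gates has an $n$-dimensional density with wide support. We remove the need for such a density and determine exactly which gaussian noise, with arbitrary and possibly singular covariance, has this effect. First-order tanh nets are confined to definite languages if and only if no gate is noise-free and no two gates receive the same fluctuations up to sign. High-order nets are so confined if and only if no nontrivial integer combination of the noise components is constant. In particular, one scalar source shared by all gates suffices. If every gate is noisy, then whatever the correlations, the limitation holds for all weights and almost all biases. We also construct an exceptional net with nine gates that retains its entire binary input under shared gaussian noise.

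## 1 Introduction

Maass and Sontag (1999) showed that gaussian noise deprives a recurrent analog neural net of its long-term memory. Such a net cannot even decide whether its input contains the letter 1. Their theorem assumes that the noise vector has a density on $\mathbb R^n$, so a net with $n$ gates must be exposed to $n$ independent gaussian sources. Noise from a common power supply or a common background input does not satisfy this assumption. It leaves most directions of the state-space undisturbed at each step, and one might hope to store information in those directions. We show that for neural nets this hope fails, apart from exceptions that can be described exactly.

Theorem 1 gives the description. Its negative part is proved in section 2, and the matching constructions are in section 3. We first fix the model, which is that of Maass and Sontag without their assumption on the noise.

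Let $U$ be a finite alphabet. A *net* with $n$ gates has state-space $\Omega=[-1,1]^n$ and transitions

$$x_t=\sigma\big(f(x_{t-1},u_t)+V_t\big).\tag{1.1}$$

Here $u_t\in U$, each map $f(\cdot,u):\Omega\to\mathbb R^n$ is continuous, and $V_1,V_2,\dots$ are independent copies of a random vector $V$. The activation $\sigma$ acts on each coordinate. It is either $\tanh$ or the projection $\mathrm{sat}$ onto $[-1,1]$. The logistic function reduces to $\tanh$ by an affine change of variables.

The net has *order at most $d$* if the coordinates of each $f(\cdot,u)$ are polynomials of degree at most $d$. The usual first-order nets have $f(x,u)=Wx+c_u$. The net is *analytic* if each $f(\cdot,u)$ extends to a real analytic map on $\mathbb R^n$. This allows, for example, any number of noise-free tanh layers inside one transition.

Write $K_w(x,\cdot)$ for the distribution of the state reached from $x$ on the word $w$. A net *recognizes* $L\subseteq U^*$ if there are an initial state $x_0$, a Borel set $F\subseteq\Omega$, and a reliability $\varepsilon>0$ such that

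$$K_w(x_0,F)\ge\tfrac12+\varepsilon\quad(w\in L),\qquad K_w(x_0,F)\le\tfrac12-\varepsilon\quad(w\notin L).$$

A language is *definite* if it has the form $E_1\cup U^*E_2$ with $E_1,E_2$ finite. Equivalently, there is an $r$ such that $w'w\in L\Leftrightarrow w\in L$ for all $w'\in U^*$ and $w\in U^r$.

Since the number of gates may depend on the language, we specify the noise for all sizes at once. A *noise model* is a sequence of real random variables $V^1,V^2,\dots$, and a net with $n$ gates uses $V=(V^1,\dots,V^n)$. The model is *flat* if, for every $n$, this vector has a continuous, strictly positive density on some affine subspace of $\mathbb R^n$. The subspace may have any dimension. Every jointly gaussian model is flat, and so is every linear mixture of finitely many independent Laplace, logistic, or Cauchy sources.

A nonzero vector $m\in\mathbb R^n$, for any $n$, is *silent* if $m\cdot V$ is almost surely constant. For gaussian noise these are the null vectors of the covariance matrix. We write $e_i$ for the unit vectors.

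**Theorem 1.** *Let $|U|\ge2$, and fix a flat noise model.*

*(i) The nets in each row of the following table recognize exactly the definite languages if and only if none of the listed vectors is silent.*

| | Activation | Maps $f(\cdot,u)$ | Vectors |
|---|---|---|---|
| (a) | sat | affine, or arbitrary continuous | $e_i$ |
| (b) | tanh | affine | $e_i$, and $e_i\pm e_j$ for $i\ne j$ |
| (c) | tanh | polynomial, or arbitrary analytic | all integer vectors |
| (d) | tanh | arbitrary continuous | all real vectors |

*(ii) For each $d\ge1$, tanh nets of order at most $d$ recognize exactly the definite languages if and only if there are no nonconstant polynomial $P$ of degree at most $d$ and vector $a$ for which $P(\tanh(a+V))$ is almost surely constant.*

*(iii) Assume only that no $e_i$ is silent. Then for every polynomial $f$ and Lebesgue-almost every bias $h\in\mathbb R^n$, the tanh net with transition map $f+h$ recognizes only definite languages.*

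To illustrate, let $\xi$ be one gaussian variable of arbitrarily small positive variance. If $V^i=\xi/i$, first-order tanh nets recognize exactly the definite languages, while high-order nets recognize more. If $V^i=\xi/\pi^i$, even analytic nets recognize exactly the definite languages. If $V^i=\xi$, first-order nets with exceptional biases recognize all languages (theorem 4). Theorem 1 follows from corollary 1 and theorem 3.

The "if" direction of row (d) is the theorem of Maass and Sontag, and row (a) is elementary. The substance of the present result lies in rows (b) and (c) and in parts (ii) and (iii). Row (d) shows that these cannot be proved for general continuous transition maps: the argument has to use the form of a neural net.

The connection between forgetting and definite languages goes back to Rabin (1963). Maass and Orponen (1998) proved that noise with a sufficiently regular density allows only regular languages. Ben-Hur, Roitershtein, and Siegelmann (2004) extended these results to general Markov systems, showing that weakly ergodic systems recognize only definite languages and quasi-compact systems only regular ones. Their criteria leave open which nets are weakly ergodic. That is the difficulty here, because with one noise source the distributions $K_u(x,\cdot)$ are typically carried by disjoint curves.

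In control theory, rank conditions are a standard route to ergodicity (Meyn & Tweedie, 1993, chap. 7; Shirikyan, 2017). The condition in row (b) is familiar from work on accessibility and controllability of first-order nets (Albertini & Dai Pra, 1995; Sontag & Sussmann, 1997). Accessibility, however, asks for reachable sets with nonempty interior. With one source this fails whenever $W$ has rank less than $n-1$, and the reachable sets can be curved manifolds that depend on the input. Our main step, lemma 3, shows that the noise can imitate small changes of the initial state, whatever the dimension of these sets.

## 2 A Constraint Imposed by a Single Noise Source

Unless stated otherwise, $\sigma=\tanh$ in this section. Fix a vector $v\in\mathbb R^n$ with no zero coordinate, and put

$$x^*=(\operatorname{sign}v_1,\dots,\operatorname{sign}v_n),\qquad C_a=\{\sigma(a+sv):s\in\mathbb R\}.$$

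As $s\to+\infty$, the point $\sigma(a+sv)$ tends to the corner $x^*$, uniformly for bounded $a$.

We call $a\in\mathbb R^n$ *good* for an analytic map $g:\mathbb R^n\to\mathbb R^n$ if the following holds for every $m\in\mathbb Z^n$ with $m\cdot v=0$: either $m\cdot g$ is constant on $\mathbb R^n$, or it is a polynomial that is not constant on $C_a$. Adding a constant vector to $g$ does not affect this property. If the coordinates of $v$ are linearly independent over $\mathbb Q$, then every $a$ is good for every $g$.

We use three assumptions, none of which requires flat noise.

**(A1)** With some probability $\kappa>0$, the vector $V$ is drawn as $A+Sv$, where $A$ is a random vector and the real variable $S$ has a conditional density given $A$. Otherwise $V$ is drawn from an arbitrary distribution.

**(A2)** For all $u,u'\in U$, the point $f(x^*,u)+A$ is almost surely good for $f(\cdot,u')$.

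**(A3)** There is a point $x^\circ\in\Omega$ such that $\inf_{x,u}K_u(x,O)>0$ for every neighborhood $O$ of $x^\circ$ in $\Omega$.

For probability measures we write $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$.

**Theorem 2.** *An analytic tanh net that satisfies (A1) and (A2) recognizes only regular languages. If it also satisfies (A3), then there are $c>0$ and $\ell\ge1$ such that*

$$\|K_w(x,\cdot)-K_w(x',\cdot)\|\le(1-c)^{\lfloor|w|/\ell\rfloor}\tag{2.1}$$

*for all $w\in U^*$ and $x,x'\in\Omega$, and the net recognizes only definite languages.*

**Corollary 1.** *Under each of the conditions in theorem 1, the nets concerned recognize only definite languages.*

**Remark.** For analytic tanh nets, theorem 2 contains the negative part of the theorem of Maass and Sontag. If $V$ has a density on $\mathbb R^n$, then (A1) and (A2) hold for any $v$ with rationally independent coordinates. Their wide-support assumption gives a probability measure $\mu$ with $K_u(x,\cdot)\ge c\mu$ for all $x,u$ (their lemma 2), and any point in the support of $\mu$ satisfies (A3). One may also allow a fixed number of steps per input symbol, as they do, by applying the estimates below to the alphabet enlarged by a blank.

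### 2.1 Two Facts About the Hyperbolic Tangent.

The complex poles of $\tanh$ were used to study neural nets by Fefferman (1994). We combine them with the classical method of shortening a relation among exponentials by differentiation.

**Lemma 1.** *Let $P_1,\dots,P_J$ be polynomials such that no difference $P_i-P_j$ with $i\ne j$ is constant on $C_a$. Then the functions $e^{P_1},\dots,e^{P_J}$ are linearly independent on $C_a$.*

**Proof.** The functions $g_j(s)=P_j(\sigma(a+sv))$ are meromorphic on $\mathbb C$. We first show that every difference $g=g_i-g_j$ with $i\ne j$ has a pole.

The poles of $\tanh(a_l+sv_l)$ form an arithmetic progression with spacing $\pi/|v_l|$. Surround the points of these $n$ progressions by open discs of a common radius less than $\pi/(2n\max_l|v_l|)$. A connected family of $n+1$ discs would contain two discs from the same progression, and their centers would be too close. Hence every component of the union of the discs is bounded. Outside the discs all $n$ hyperbolic tangents are bounded, and so is $g$. If $g$ had no pole, the maximum principle would give the same bound inside the discs. Liouville's theorem would then make $g$ constant, contrary to the hypothesis.

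A linear relation on $C_a$ extends by analytic continuation to the complement of the poles. It therefore suffices to exclude nontrivial relations $\sum_jr_je^{g_j}=0$ with coefficients $r_j$ meromorphic on $\mathbb C$. Take such a relation with the fewest nonzero terms. It has at least two, say $r_1,r_2\ne0$. Divide by $r_1e^{g_1}$, differentiate, and multiply by $e^{g_1}$. The result is a relation of the same form with fewer terms, so all its coefficients vanish. Thus $(r_2/r_1)e^{g_2-g_1}$ is constant, and $e^{g_2-g_1}$ is meromorphic. This is impossible, since it has an essential singularity at each pole of $g_2-g_1$. ∎

The next lemma extends an identity from a single curve to the whole space.

**Lemma 2.** *Let $a$ be good for $g$, and let $\Phi$ be real analytic in a neighborhood of $x^*$ in $\mathbb R^n$. If*

$$\Phi\big(\sigma(g(x)+sv)\big)=0\quad\text{for all sufficiently large }s\tag{2.2}$$

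*holds for every $x\in C_a$, then it holds for every $x\in\mathbb R^n$.*

**Proof.** Put $z_i=\exp(-2x_i^*y_i)$, so that $\tanh y_i=x_i^*(1-z_i)/(1+z_i)$. For small $z$ there is an absolutely convergent expansion $\Phi(\sigma(y))=\sum_{\alpha\in\mathbb N^n}c_\alpha z^\alpha$. Substitute $y=g(x)+sv$, and group the terms by the value of $\lambda(\alpha)=2\sum_i\alpha_i|v_i|$. For each $x$ and all large $s$,

$$\Phi\big(\sigma(g(x)+sv)\big)=\sum_\lambda B_\lambda(x)e^{-\lambda s},\qquad B_\lambda(x)=\sum_{\lambda(\alpha)=\lambda}c_\alpha\exp\Big(-2\sum_i\alpha_ix_i^*g_i(x)\Big).$$

Only finitely many $\alpha$ have $\lambda(\alpha)$ below a given bound. Hence each $B_\lambda$ is a finite sum, and the first nonzero term of the series dominates as $s\to\infty$. So equation 2.2 holds at $x$ if and only if $B_\lambda(x)=0$ for all $\lambda$.

Two exponents in the same $B_\lambda$ differ by $2m\cdot g$, where $m\in\mathbb Z^n$ and $m\cdot v=0$. Factor out one of the exponentials, and merge terms whose exponents differ by a constant. Since $a$ is good, what remains is a linear combination to which lemma 1 applies. It vanishes on $C_a$, so all its coefficients are zero. Thus $B_\lambda$ vanishes on $\mathbb R^n$. ∎

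### 2.2 Imitating a Change of State by Noise.

Put $k=2n+3$. Let $f_1,\dots,f_k$ be analytic maps on $\mathbb R^n$ such that $f_{j-1}(x^*)$ is good for $f_j$ for $2\le j\le k$. Define

$$T_j(x,s)=\sigma(f_j(x)+sv),\qquad G_k(x)=x,\qquad G_{j-1}(x;s,\mathbf s)=G_j(T_j(x,s);\mathbf s).$$

Thus $G_j(x;\mathbf s)$ is the state at time $k$ when the state at time $j$ is $x\in\mathbb R^n$ and the remaining noise values are $\mathbf s\in\mathbb R^{k-j}$. We compare two ranks:

$$\rho_j(x)=\max_{\mathbf s}\operatorname{rank}\partial_{\mathbf s}G_j(x;\mathbf s),\qquad R_j=\max_{x,\mathbf s}\operatorname{rank}\partial_{(x,\mathbf s)}G_j(x;\mathbf s).$$

The following coordinates will be used twice. Suppose that $\partial_{\mathbf s}G_j$ has rank $\rho$ at $(x^0,\mathbf s^0)$. Choose a nonzero minor of size $\rho$. Let $p$ be the components of $G_j$ that occur in it, and let $q$ be the variables in $\mathbf s$ that do not. By the inverse function theorem, $(x,p,q)$ are analytic coordinates on a neighborhood $D$ of $(x^0,\mathbf s^0)$. We choose $D$ so that they range over a product of open boxes, $x\in X$ and $(p,q)\in Y$. After reordering the components,

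$$G_j=\big(p,H(x,p,q)\big)\quad\text{on }D,\tag{2.3}$$

with $H$ analytic.

**Lemma 3.** *For every $x\in\mathbb R^n$, we have $\rho_0(x)=R_0$.*

**Proof.** Clearly $\rho_j(x)\le R_j$, and the chain rule gives $R_{j-1}\le R_j$. Since $T_j(x,s)\to x^*$ as $s\to\infty$, and a nonzero minor remains nonzero nearby, we also have

$$\rho_{j-1}(x)\ge\rho_j(x^*)\quad\text{for all }x.\tag{2.4}$$

The $n+2$ integers $\rho_k(x^*)\le\rho_{k-2}(x^*)\le\dots\le\rho_1(x^*)$ lie between $0$ and $n$. Hence there is a $j\ge3$ with

$$\rho_{j-2}(x^*)=\rho_j(x^*)=:\rho.$$

We claim that $R_{j-1}\le\rho$. This proves the lemma, because then

$$R_0\le R_{j-1}\le\rho\le\rho_1(x^*)\le\rho_0(x)\le R_0.$$

To prove the claim, choose $\mathbf s^0$ where $\partial_{\mathbf s}G_j(x^*;\cdot)$ has rank $\rho$, and take the coordinates of equation 2.3 at $(x^*,\mathbf s^0)$. Let $q^0$ be the value of $q$ at this point. Choose $s_0$ so that $T_j(x,s)\in X$ for all $x\in\Omega$ and $s>s_0$.

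Let $a=f_{j-1}(x^*)$. Every $x\in C_a$ has the form $T_{j-1}(x^*,t)$. Thus $G_{j-1}(x;\cdot)$ is obtained from $G_{j-2}(x^*;\cdot)$ by fixing one variable, and has rank at most $\rho$ everywhere. In our coordinates it is the map

$$(s,p,q)\longmapsto\big(p,H(T_j(x,s),p,q)\big)$$

on $(s_0,\infty)\times Y$. The variables $p$ already account for rank $\rho$, so the second component does not depend on $s$ or $q$. Letting $s\to\infty$, we obtain

$$H(T_j(x,s),p,q)=H(x^*,p,q^0)=:H_0(p)\tag{2.5}$$

for all $x\in C_a$, $s>s_0$, and $(p,q)\in Y$.

Fix $(p,q)$, and apply lemma 2 to each component of $H(\cdot,p,q)-H_0(p)$, with $g=f_j$. It follows that for every $x\in\Omega$, equation 2.5 holds for large $s$. By analyticity in $s$, it holds for all $s>s_0$.

Consequently $G_{j-1}$ takes its values in the $\rho$-dimensional graph of $H_0$ on the nonempty open set

$$\{(x,s,\mathbf s):x\in(-1,1)^n,\ s>s_0,\ (T_j(x,s),\mathbf s)\in D\}.$$

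All minors of size $\rho+1$ of its full Jacobian vanish on this set. They are analytic, so they vanish everywhere. This proves the claim. ∎

**Lemma 4.** *If $\mathbf S$ has a density on $\mathbb R^k$, then the distribution of $G_0(x;\mathbf S)$ is continuous in $x$ with respect to $\|\cdot\|$.*

**Proof.** Fix $x^0$. By lemma 3 and analyticity, the points $\mathbf s^0$ where $\partial_{\mathbf s}G_0(x^0;\cdot)$ has rank $R_0$ form an open set with null complement. Take the coordinates of equation 2.3 at such a point. The full rank never exceeds $R_0$, so $H$ depends only on $p$. Hence on $D$ the map $G_0(x;\cdot)$ is the diffeomorphism $\chi_x:\mathbf s\mapsto(p,q)$ followed by a map that does not depend on $x$.

Let $\varphi\ge0$ be continuous with compact support, and suppose $\{x^0\}\times\operatorname{supp}\varphi\subset D$. For $x$ near $x^0$, the image of $\varphi(\mathbf s)\,d\mathbf s$ under $\chi_x$ has density

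$$(\varphi\circ\chi_x^{-1})\,|\det\partial\chi_x^{-1}|$$

on $Y$. This density is pointwise continuous in $x$ and has constant integral. By Scheffé's lemma it is continuous in $L^1$. So the image of $\varphi(\mathbf s)\,d\mathbf s$ under $G_0(x;\cdot)$ is continuous in total variation at $x^0$.

By a partition of unity, finite sums of such functions $\varphi$ approximate every density in $L^1$. Taking images does not increase total variation, so the lemma follows. ∎

### 2.3 Proof of Theorem 2.

**Lemma 5.** *Assume (A1) and (A2), and let $\eta>0$. There is an $\ell_0$ such that every $x^0\in\Omega$ has a neighborhood $O$ with*

$$\|K_w(x,\cdot)-K_w(x^0,\cdot)\|<\eta\quad\text{for all }x\in O\text{ and }|w|\ge\ell_0.$$

**Proof.** Choose $J$ with $(1-\kappa^k)^J<\eta$, and put $\ell_0=Jk$. Fix a word of length $\ell_0$, and divide its steps into $J$ blocks of length $k$. Except with probability $(1-\kappa^k)^J$, there is a block in which every noise vector is drawn as $A_t+S_tv$.

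Take the first such block, and condition on all random choices other than its $k$ scalars $S_t$. These scalars then have a joint density. By (A2), the maps $f(\cdot,u_t)+A_t$ of the block almost surely satisfy the hypothesis of section 2.2. The state at the start of the block is a continuous function of $x$. By lemma 4, the conditional distribution at the end of the block is continuous in $x$, and hence so is the conditional distribution of the final state. Dominated convergence gives

$$\limsup_{x\to x^0}\|K_w(x,\cdot)-K_w(x^0,\cdot)\|\le(1-\kappa^k)^J<\eta.$$

There are finitely many words of length $\ell_0$, so one neighborhood serves for all of them. Further steps cannot increase the distance. ∎

The passage from this estimate to languages follows Rabin (1963) and Maass and Sontag (1999). Suppose that the net recognizes $L$ with reliability $\varepsilon$.

Apply lemma 5 with $\eta=\varepsilon/2$. By compactness, $\Omega$ has a finite Borel partition into sets $O_i$, each contained in the neighborhood supplied by the lemma for some point $z_i$. For a word $w'$, put $\pi_i(w')=K_{w'}(x_0,O_i)$. If $|w|\ge\ell_0$, then

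$$\Big|K_{w'w}(x_0,F)-\sum_i\pi_i(w')K_w(z_i,F)\Big|\le\varepsilon/2.$$

So if $\sum_i|\pi_i(w')-\pi_i(w'')|<\varepsilon$, the acceptance probabilities of $w'w$ and $w''w$ differ by less than $2\varepsilon$. The two words then both belong to $L$ or both lie outside it. A finite-dimensional simplex splits into finitely many pieces of diameter less than $\varepsilon$, and only finitely many suffixes are shorter than $\ell_0$. Thus $L$ has finitely many Myhill–Nerode classes and is regular.

Now assume (A3). Apply lemma 5 at $x^\circ$ with $\eta=1/4$, and put $\ell=\ell_0+1$ and $2c=\inf_{x,u}K_u(x,O)$. Start from any two distributions. After one step, each contains a part of mass $2c$ that is carried by $O$. After $\ell_0$ further steps these two parts, normalized, are at distance at most $1/2$. The full distributions are therefore at distance at most $(1-2c)+c=1-c$.

Every difference $\mu-\mu'$ of probability measures equals $\|\mu-\mu'\|(\nu-\nu')$ for suitable probability measures $\nu,\nu'$. Hence each block of $\ell$ steps contracts distances by the factor $1-c$, which gives equation 2.1.

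Finally, choose $r$ with $(1-c)^{\lfloor r/\ell\rfloor}<2\varepsilon$. For $|w|=r$ and any $w'$, the acceptance probabilities of $w'w$ and $w$ differ by less than $2\varepsilon$. So $L$ is definite. ∎

### 2.4 Proof of Corollary 1.

Fix $n$. Moving a constant vector from $V$ into $f$, we may assume that $V$ has its density on a linear subspace $N$. The silent vectors are then the nonzero vectors orthogonal to $N$. A real vector space is not a countable union of proper subspaces, so we can choose $v\in N$ such that

$$m\in\mathbb Z^n,\ m\cdot v=0\quad\Longrightarrow\quad m\perp N.\tag{2.6}$$

Each condition in theorem 1 implies that no $e_i$ is silent. In part (ii), this follows by taking $P=x_i$. Thus $v$ has no zero coordinate.

Assumption (A1) holds with $\kappa=1$ and $A$ the orthogonal projection of $V$ onto $v^\perp$. For every $R$, the open set $\{y:x_i^*y_i>R\text{ for all }i\}$ meets $N$ and so has positive probability. Since $f$ is bounded on $\Omega\times U$, assumption (A3) holds with $x^\circ=x^*$.

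*Rows (a) and (d).* With $\sigma=\mathrm{sat}$, the last observation gives $\inf_{x,u}K_u(x,\{x^*\})>0$. In row (d) we have $N=\mathbb R^n$, so the densities of $f(x,u)+V$ have a common positive lower bound on the unit cube. In both cases all $K_u(x,\cdot)$ share a part of positive mass. Equation 2.1 follows with $\ell=1$, and definiteness follows as above.

In the remaining cases we verify (A2) and apply theorem 2.

*Row (b).* By equation 2.6, the numbers $|v_i|$ are distinct. Let $P(x)=c_0+\sum_ic_ix_i$ be nonconstant. Among the indices $i\ge1$ with $c_i\ne0$, take the one with least $|v_i|$. Then $P(\sigma(a+sv))-P(x^*)$ is asymptotic to a nonzero multiple of $e^{-2|v_i|s}$. So $P$ is constant on no curve $C_a$, and every point is good.

*Row (c).* By equation 2.6, the coordinates of $v$ are rationally independent, so every point is good.

*Part (ii).* Let $P$ have degree at most $d$ and take the constant value $c$ on $C_a$. Write

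$$\big(P(\sigma(y))-c\big)\prod_i(1+e^{2y_i})^d=\sum_\alpha c_\alpha e^{2\alpha\cdot y},$$

a finite sum over integer vectors $\alpha$. It vanishes on $a+\mathbb Rv$. Hence the numbers $c_\alpha e^{2\alpha\cdot a}$ add up to zero within each group of indices having the same value of $\alpha\cdot v$. By equation 2.6, the indices of one group define the same linear form on $N$. So the sum vanishes on $a+N$, and $P(\sigma(a+V))=c$ almost surely. The hypothesis now makes $P$ constant. Again every point is good.

*Part (iii).* Let $\mathcal B$ be the union of the sets $\{a:P(\sigma(a))=P(x^*)\}$ over the countably many nonconstant polynomials $P=m\cdot f(\cdot,u')$ with $m\in\mathbb Z^n$ and $u'\in U$. Each is the zero set of a nonzero analytic function, so $\mathcal B$ is null. A polynomial that is constant on $C_a$ has the value $P(x^*)$ there. Hence every $a\notin\mathcal B$ is good for $f(\cdot,u')+h$, for all $u'$ and $h$. By Fubini's theorem, for almost every $h$ we have $f(x^*,u)+h+A\notin\mathcal B$ almost surely, for all $u$. This is (A2) for $f+h$. ∎

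## 3 Construction of Analog Neural Nets That Withstand Shared Noise

The next theorem supplies the remaining parts of theorem 1. Its first statement uses the delay line of Maass and Sontag, which needs no density. Fix a letter $1\in U$, and let $L_1$ be the set of words that contain it. If $|U|\ge2$, this language is not definite.

**Theorem 3.** *Under every noise model, every definite language is recognized, with any reliability $\var<\frac12$, by a first-order net with either activation. If a flat noise model violates one of the conditions in theorem 1(i) or (ii), then a net of the corresponding type recognizes $L_1$ with probability one.*

**Proof.** Suppose that membership in $L$ is determined by the last $r\ge1$ symbols. Use gates $(j,a)$ with $1\le j\le r$ and $a\in U$, all initially equal to $-1$. Choose $R\ge1$ such that

$$r\,\mathrm{Prob}\big[\max_i|V^i|>R\big]\le\tfrac12-\varepsilon.$$

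Gate $(1,a)$ receives the input $2R$ if $u=a$, and $-2R$ otherwise. Gate $(j+1,a)$ receives $4Rx_{j,a}$. With probability at least $\frac12+\varepsilon$, all noise components in the last $\min(r,|w|)$ steps have absolute value at most $R$. By induction, gate $(j,a)$ is then at least $1/2$ if the $j$th symbol from the end exists and equals $a$, and at most $-1/2$ otherwise. So the signs of the gates determine membership in $L$.

For the second statement, normalize $V$ as in section 2.4. Let $\iota(u)$ be $1$ if $u=1$ and $0$ otherwise.

Suppose that a vector $m$ listed in the table is silent. There is a function $P$ of the type allowed in that row such that $P(\sigma(y))$ has the same sign as $m\cdot y$. For $m=e_i$ take $P=x_i$. For $m=e_i\pm e_j$ take $P=x_i\pm x_j$. In rows (c) and (d) take

$$P(x)=\prod_{m_i\ne0}(1+x_i\operatorname{sign}m_i)^{|m_i|}-\prod_{m_i\ne0}(1-x_i\operatorname{sign}m_i)^{|m_i|}.$$

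At $x=\tanh y$, the quotient of the two products is $e^{2m\cdot y}$. This $P$ is continuous on $\Omega$, and it is a polynomial when $m$ is an integer vector.

Scale $P$ so that $|P|\le1$ on $\Omega$, and put

$$f(x,u)=\big(P(x)+2\iota(u)\big)m,\qquad x_0=\sigma(-m).$$

Since $m\cdot V_t=0$, the sign of $P(x_t)$ is that of $P(x_{t-1})+2\iota(u_t)$. It is negative until the first 1 is read and positive from then on. We take $F=\{P>0\}$.

Finally, suppose that the condition in part (ii) fails. Then some nonzero polynomial $P$ of degree at most $d$ vanishes on $\sigma(a+N)$, and we may again assume $|P|\le1$ on $\Omega$. Pick $b$ with $P(\sigma(a+b))\ne0$. The analytic function $t\mapsto P(\sigma(a+tb))$ has isolated zeros, so after shortening $b$ it has none for $0<|t|\le3$. For each such $t$, the function $y\mapsto P(\sigma(a+tb+y))$ is analytic and not identically zero on $N$. It is therefore almost surely nonzero at $y=V$. Put

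$$f(x,u)=a+\big(P(x)+2\iota(u)\big)b,\qquad x_0=\sigma(a).$$

Almost surely, $P(x_t)$ is zero until the first 1 is read and nonzero from then on. We take $F=\{P\ne0\}$. ∎

When sufficiently many gates share the same noise, even the restriction to regular languages disappears. The construction below stores the input in a positional code, in the manner of Siegelmann and Sontag (1995). It protects the code by representing it as a quotient of two signals.

**Theorem 4.** *Suppose that all gates receive the same nondegenerate gaussian noise $\xi_t$ at time $t$, and let $0<\varepsilon<\frac12$. There is a first-order tanh net with $3(|U|+1)$ gates that recognizes every language $L\subseteq U^*$ with reliability $\varepsilon$. Only the accepting set, which is open, depends on $L$.*

**Proof.** Write $U=\{1,\dots,b-1\}$ and $\lambda=1/(4b)$. Index the gates by $(i,a)$ with $0\le i\le2$ and $0\le a<b$. Define linear forms

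$$\Gamma_{i,a}=x_{i,a}-x_{i,0}-x_{0,a}+x_{0,0},$$

$$\delta_0=0,\qquad\delta_1=\frac\lambda b\sum_{a\in U}(\Gamma_{1,a}+a\Gamma_{2,a}),\qquad\delta_2=\lambda\sum_{a\in U}\Gamma_{2,a}.$$

Gate $(i,a)$ receives $\delta_i(x)+1$ if $u=a$, and $\delta_i(x)$ otherwise.

Put $\psi(y)=\tanh(y+1)-\tanh y$. After a step with input $u$ and noise $\xi$, we have $\Gamma_{i,a}=0$ for $a\ne u$, while $\Gamma_{i,u}=D_i:=\psi(\xi+\delta_i)-\psi(\xi)$. The new values of the two forms are thus

$$\delta_1'=\lambda(D_1+uD_2)/b,\qquad\delta_2'=\lambda D_2.\tag{3.1}$$

Since $|\psi'|\le1$ and $|\psi''|\le2$, we have

$$|D_i|\le|\delta_i|,\qquad|D_i-\psi'(\xi)\delta_i|\le\delta_i^2.\tag{3.2}$$

The formula $\psi(y)=2\sinh1/(\cosh(2y+1)+\cosh1)$ shows that $\psi'$ has exactly one real zero, which is simple, and decays like a multiple of $e^{-2|y|}$. So $\log|\psi'(\xi)|$ is integrable, and

$$\sum_{t\ge1}\mathrm{Prob}\big[|\psi'(\xi_t)|<\eta2^{-t}\big]\le\mathrm E\log_2^+\frac{\eta}{|\psi'(\xi)|}\longrightarrow0\qquad(\eta\to0).$$

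Choose $\eta>0$ so that, with probability at least $\frac12+\varepsilon$, we have $|\psi'(\xi_t)|\ge\eta2^{-t}$ for all $t$. We argue on this event.

Define $I_w=(0,1/b)$ for the empty word, and $I_{wu}=(I_w+u)/b$. These are pairwise disjoint open subintervals of $(0,1)$, and $I_w$ has length $b^{-|w|-1}$. The forms $\delta_1,\delta_2$ are linearly independent. So we can choose the initial state with $\delta_2=M$ and $\delta_1=M/(2b)$, for some sufficiently small $M$ with $0<M<\eta/(32b)$.

We show by induction that after $t$ steps, $\delta_2\ne0$ and $\tau_t=\delta_1/\delta_2$ lies in $I_{u_1\cdots u_t}$. Let $\Delta_t$ be its distance from the midpoint of this interval, so that $\Delta_0=0$.

By equations 3.1 and 3.2, both $|\delta_i|$ are at most $M\lambda^{t-1}$ before step $t$. Hence $D_i=\psi'(\xi_t)\delta_i(1+\theta_i)$ with

$$|\theta_i|\le\beta_t:=(2M/\eta)(2b)^{1-t}<\tfrac12.$$

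It follows that $D_2\ne0$ and $|D_1/D_2-\tau_{t-1}|\le4\beta_t$. Equation 3.1 now gives $\Delta_t\le(\Delta_{t-1}+4\beta_t)/b$, and therefore

$$b^t\Delta_t\le\sum_{j=1}^t4\beta_jb^{j-1}\le\frac{16M}\eta<\frac1{2b}.$$

This completes the induction. We accept when $\delta_2\ne0$ and $\delta_1/\delta_2\in\bigcup_{w\in L}I_w$. ∎

**Remark.**

1. Theorem 4 concerns the information held in the state, and its accepting set requires unlimited precision. By theorem 1(iii), almost every perturbation of the biases reduces the same net to definite languages.

2. Assumption (A1) cannot be dropped. Let $\xi$ be integer-valued, for example Poisson, and let $x_t=\tanh(x_{t-1}+c\,\iota(u_t)+\xi_t)$ with $x_0=0$. The states reachable on words outside $L_1$ form a countable set $Z$ that does not depend on $c$. For a fixed word in $L_1$ and fixed noise values, the final state is strictly increasing in $c$. So for all but countably many $c$, this net recognizes $L_1$ without error, using $F=\Omega\setminus Z$.

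For a single source, theorem 2 also gives an exact characterization without any positivity assumption on a density.

**Corollary 2.** *Let $V^i=v_i\xi$, where the numbers $|v_i|$ are distinct and nonzero, and the distribution of $\xi$ has a nonzero absolutely continuous part. Then first-order tanh nets recognize exactly the definite languages if $\xi$ is unbounded, and exactly the regular languages if $\xi$ is bounded.*

**Proof.** Assumption (A1) holds with $A=0$, and (A2) holds by the argument for row (b). So only regular languages are recognized. If $\xi$ is unbounded, then (A3) holds at $x^*$ or at $-x^*$, and theorems 2 and 3 give the first claim.

If $\xi$ is bounded, we use the standard construction (compare Maass & Orponen, 1998). Every finite automaton is simulated in real time by a recurrent threshold net (Minsky, 1967). We may take its states to be $\pm1$ and its weighted sums to be nonzero on all such states. Choose a small $\eta>0$ such that changing each state coordinate by at most $\eta$ keeps all these sums bounded away from zero. Multiply the weights and biases by a sufficiently large constant. By induction on time, the resulting noisy tanh net stays within $\eta$ of the threshold net in every coordinate. ∎

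## 4 Conclusions

The restriction of noisy analog neural nets to definite languages does not require noise in every direction of the state-space. One scalar source is enough, for nets of any size and with any weights, provided that its couplings to the gates avoid certain exact relations. We have identified these relations for gaussian noise of arbitrary covariance, and more generally for all flat noise. When they hold, suitable nets retain information forever. As long as every gate is noisy, however, the tanh nets of finite order that recognize a nondefinite language have biases in a set of measure zero.

Our proof uses the specific form of $\tanh$, and we do not claim the same conditions for other smooth activations. It gives no explicit value for the rate in equation 2.1. We have also not determined the exact class of recognizable languages when only a few gates share their noise.
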